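# Matching the Maximum Likelihood optimum in low rank Factor Analysis in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood (ML) factor analysis is a rank constrained nonconvex problem, and the algorithms in use are guaranteed to reach only stationary points. We show that the likelihood of the *global* optimum can nevertheless be matched in polynomial time, on every data set, by a method that must predict each observation before seeing it. For any $n$ observations of $p$ variables, its total log loss exceeds that of the best $r$-factor model in hindsight by at most $pr$ times a polylogarithmic factor. The bound holds for all $r$ at once, covers $p\gg n$, and assumes nothing about how the data arise. It is optimal up to the polylogarithmic factor, whereas predicting with the exact ML estimator can lose order $\sqrt n$. The main tool is a scale invariant penalty on canonical correlations that is uniformly small on factor models and leaves the likelihood problem convex. We also obtain oracle inequalities with leading constant one under arbitrary misspecification, and a computable lower bound on the global optimum.

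## 1 Introduction

Factor analysis explains the dependence among $p$ centered variables by $r$ common factors and uncorrelated noise. The covariance matrix then has the form $Q=\Psi+LL^\top$, with $L\in\mathbb R^{p\times r}$ and $\Psi$ diagonal. For data $x_1,\dots,x_n$ with $S=\frac1n\sum_t x_tx_t^\top$, the ML problem is

$$\text{minimize }\ \mathcal L(Q):=\log\det Q+\operatorname{tr}(Q^{-1}S)\quad\text{s.t.}\quad Q=\Psi+LL^\top,\ \ \Psi\succeq\epsilon I. \tag{1}$$

Khamaru and Mazumder [13] eliminate $L$ and write the remaining objective as a difference of convex functions. This gives a fast algorithm whose limit points are stationary, but no comparison with the global optimum. There is an obstacle to such a comparison: even deciding whether a matrix has an exact $r$-factor decomposition is NP-hard [19].

A main reason to solve (1) is to describe the data well while paying for about $pr$ parameters instead of $p^2$. We ask whether this can be done in polynomial time. Training likelihood alone is not a meaningful target, because an unrestricted covariance fits at least as well. The standard way to charge for overfitting is to require that each observation be predicted from the earlier ones [9].

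A *forecaster* announces, before seeing $x_t$, a function $q_t\ge0$ with $\int q_t\le1$. It then incurs the loss $\ell(q_t;x_t)=-2\log q_t(x_t)-p\log2\pi$. As in coding theory, total mass below one is allowed, since normalizing can only lower the loss. A forecaster runs in polynomial time if $q_t(x)$ can be evaluated in polynomial time. The $N(0,Q)$ density has loss $\ell(Q;x)=x^\top Q^{-1}x+\log\det Q$, which sums to $n\mathcal L(Q)$.

Fix $\epsilon>0$ and $\kappa\ge2$. Let $\mathcal F_r$ be the set of matrices that are feasible for (1) and satisfy $Q\preceq\kappa\epsilon I$. The *regret* is

$$\operatorname{Reg}_n(r)=\sum_{t=1}^n\ell(q_t;x_t)-n\min_{Q\in\mathcal F_r}\mathcal L(Q).$$

The minimum here is the global optimum of (1) whenever $\kappa\epsilon\ge\epsilon+2\operatorname{tr}S$. Indeed, Proposition 2 of [13] and the proof of its Proposition 3 give a global solution with $LL^\top\preceq S$ and $\psi_i\le\max(s_{ii},\epsilon)$.

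**Related work:** Statistical guarantees for ML factor analysis and its convex surrogates usually assume a correct model, together with strong factors or incoherence [2, 5]. Global methods and relaxations for other fitting criteria appear in [3, 6]. Kao and Van Roy [11] take out-of-sample likelihood as the goal of factor analysis. Kelner et al. [12] exploit factor structure in sparse regression without computing the decomposition.

In sequential prediction, a Bayes mixture over $\mathcal F_r$ has regret of order $pr\log n$ as $n\to\infty$, but no polynomial time way to evaluate it is known. Conjugate mixtures over all covariances are tractable and pay order $p^2\log n$; see [9], and [7] for Gaussian plug-in forecasts. Trace norm relaxations of online low rank problems typically give regret growing as $\sqrt n$ [10]. For arbitrary data, we know of no earlier polynomial time forecaster whose regret is logarithmic in $n$ and subquadratic in $p$.

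Several of our ingredients come from earlier work. Refitting the model with a candidate next observation is the idea of last-step minimax prediction and sequentially normalized ML [17, 18], and penalized versions are studied in [15]. Covering the off-diagonal entries of a matrix by rectangles is used for masked low rank approximation in [16]. Our scalar penalty behaves like the entropic regularizer of [8] near zero and flattens like the penalty of [21].

**Contributions:**

1. We give a deterministic polynomial time forecaster which, for every sequence and all $n,r\ge1$, satisfies
$$\operatorname{Reg}_n(r)\le B_{n,r}:=C\,pr\log^2(2p)\left[\log(2n)+\log(2p)\log^2(p\kappa)\right]. \tag{2}$$
It is given neither $r$ nor $n$ (Theorem 1).
2. Every forecaster has worst case regret at least $r(p-r)\log(n/22r)$. One that predicts with members of $\mathcal F_r$ has worst case regret of order at least $\sqrt n$, even with unlimited computation (Proposition 6).
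3. We deduce an oracle inequality that needs only second moments, and a lower bound on the optimum of (1). For sub-Gaussian data with $n\gtrsim p$, a related convex program returns a covariance matrix with excess risk $O(pr/n)$ (Theorem 2).

Our methods do not return loadings or a minimizer of (1). By item 2, leaving the model class is necessary for (2). We have not optimized the constants or the degree of the running time.

**Notation:** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Scalar functions act on symmetric matrices through their eigenvalues. Put $h(u)=u-\log(1+u)$ and, for $d\times d$ matrices,
$$D(\Sigma,Q)=\operatorname{tr}(Q^{-1}\Sigma)-d-\log\det(Q^{-1}\Sigma).$$
This is twice the Kullback–Leibler divergence between the corresponding Gaussians. The letter $C$ denotes absolute constants that may change from line to line.

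## 2 Methodology

Sections 2.1–2.3 concern a block of $d\le m$ variables, where $m\ge2$ is a power of two.

### 2.1 Reformulating the rank constraint

Label the variables by distinct vectors $a_i\in\mathbb F_2^{\log_2m}$. Each $s\in\mathbb F_2^{\log_2m}$ splits them into two parts, according to the signs in $J_s=\operatorname{diag}((-1)^{\langle s,a_i\rangle})$. Averaging over these $m$ splits gives

$$\operatorname{avg}_s\,(J_s)_{ii}(J_s)_{jj}=\mathbf 1\{i=j\}. \tag{3}$$

Let $\operatorname{blk}_s(X)=(X+J_sXJ_s)/2$ and $\operatorname{off}_s(X)=X-\operatorname{blk}_s(X)$. For a precision matrix $K\succ0$, define
$$V_s=K^{1/2}\operatorname{blk}_s(K)^{-1/2},\qquad M_s=V_s^\top V_s-I .$$
Each of the two column blocks of $V_s$ has orthonormal columns. Since $I+M_s\succ0$ and $J_sM_sJ_s=-M_s$, we have $\|M_s\|<1$ and $\|V_s\|^2<2$.

The eigenvalues of $M_s$ are the generalized eigenvalues of the pair $(\operatorname{off}_sK,\operatorname{blk}_sK)$. Up to sign, the nonzero ones are the canonical correlations across the split. They are unchanged by congruences that are block diagonal for the split.

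Fix $\eta>0$ with $\tau:=\eta\log(1+m)\le10^{-3}$. Let $f$ be the even function with $f(0)=0$ and
$$f'(c)=\begin{cases}\eta\log(1+mc/\eta),&0\le c\le\eta,\\ \big(\tau-(c-\eta)/100\big)_+,&c\ge\eta.\end{cases}$$
Our penalty is the continuously differentiable function
$$\mathcal P(K)=\operatorname{avg}_s\operatorname{tr}f(M_s).$$
We also use $g(c)=f(c)+c^2/100$ and $w(c)=\min(|c|/\eta,1)+1/m$.

**Proposition 1.** *(a) We have $|f'|\le\tau$, $\ 0\le f\le51\tau^2$ and $\eta^2w\le f+3\eta^2/m$. Also $g''\ge1/(100w)$ almost everywhere.*

*(b) If $Q$ is a positive diagonal matrix plus a positive semidefinite matrix of rank at most $k$, then $\mathcal P(Q^{-1})\le102k\tau^2$.*

*Proof.* (a) Integration gives $\sup f\le\eta\tau+50\tau^2$, and $\eta\le\tau$. Since $f'\ge\eta$ on $[2\eta/m,\eta]$, we have $f(c)\ge\eta\min(|c|,\eta)-2\eta^2/m$. Finally, $f''=1/w$ for $|c|<\eta$, while $f''\ge-1/100$ and $w\ge1$ elsewhere.

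(b) By the Woodbury formula, $Q^{-1}$ differs from a diagonal matrix by a matrix of rank at most $k$. Hence each $M_s$ has rank at most $2k$. ∎

### 2.2 The penalty as a difference of convex functions

Fix $K\succ0$ and put $G=K^{1/2}\nabla\mathcal P(K)K^{1/2}$. For symmetric $\Delta$, define
$$b_s=\operatorname{blk}_s(V_s^\top\Delta V_s),\qquad o_s=\operatorname{off}_s(V_s^\top\Delta V_s),\qquad H_s=o_s-\tfrac12(b_sM_s+M_sb_s),$$
$$\beta_s=\operatorname{tr}\big[g(M_s+H_s)-g(M_s)-g'(M_s)H_s\big],\qquad\beta=\operatorname{avg}_s\beta_s .$$
Each $\beta_s$ is nonnegative because $g$ is convex. When $K'=K^{1/2}(I+\Delta)K^{1/2}\succ0$, let
$$R(\Delta)=\mathcal P(K')-\mathcal P(K)-\langle G,\Delta\rangle.$$

**Proposition 2.** *(a) $\|G\|\le4\tau$.*

*(b) If $\|\Delta\|\le1/2$, then $R(\Delta)\ge\beta-\|\Delta\|_F^2/10$.*

*(c) For all $\Delta\succ-I$, we have $R(\Delta)\ge-\frac12\operatorname{tr}h(\Delta)$. Equivalently, $\mathcal P(K)-\frac12\log\det K$ is convex.*

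*Proof.* We drop the subscript $s$. In each of our three norms, every one of the four blocks of $V^\top\Delta V$ is no larger than $\Delta$. So $b$ and $o$ each have operator norm at most $\|\Delta\|$, Frobenius norm at most $\sqrt2\|\Delta\|_F$, and nuclear norm at most $2\|\Delta\|_*$. It follows that $\|H\|_F^2\le8\|\Delta\|_F^2$ and $\|H\|_*\le4\|\Delta\|_*$.

A block diagonal congruence takes $K'$ to $V^\top(I+\Delta)V=(I+b)+(M+o)$. Thus the matrix $M$ associated with $K'$ has the same eigenvalues as
$$(I+X)(M+o)(I+X),\qquad X=(I+b)^{-1/2}-I.$$
This product equals $M+H+Y$, where
$$Y=(X+b/2)M+M(X+b/2)+Xo+oX+X(M+o)X .$$
If $\|\Delta\|\le1/2$, then $\|X\|_F\le\|b\|_F$ and $\|X+b/2\|_*\le\|b\|_F^2$. Hence $\|Y\|_*\le11\|\Delta\|_F^2$.

In particular, $\langle G,\Delta\rangle=\operatorname{avg}\operatorname{tr}(f'(M)H)\le4\tau\|\Delta\|_*$, which proves (a). Since $\operatorname{tr}f$ is $\tau$-Lipschitz in the nuclear norm,
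$$R(\Delta)\ge\beta-\operatorname{avg}\|H\|_F^2/100-11\tau\|\Delta\|_F^2 ,$$
which proves (b).

For (c), split $\Delta=\Delta_1+\Delta_2$ spectrally, with $\Delta_1$ carrying the eigenvalues in $[-\frac12,\frac12]$. Apply (b) to $\Delta_1$. Then integrate (a) along the path $K^{1/2}(I+\Delta_1)(I+\Delta_2)^uK^{1/2}$, $0\le u\le1$. This gives
$$R(\Delta)\ge-\|\Delta_1\|_F^2/10-4\tau\big(\|\log(I+\Delta_2)\|_*+\|\Delta_2\|_*\big).$$
Finally, $u^2\le3h(u)$ for $|u|\le\frac12$, and $|u|+|\log(1+u)|\le10h(u)$ for all other $u>-1$. ∎

For $A\succ0$ and $N>0$, the following problem is therefore convex:

$$U_N(A)=\min_{K\succ0}\ \big\{\operatorname{tr}(KA)-N\log\det K+N\mathcal P(K)\big\}. \tag{4}$$

**Corollary 1.** *Problem (4) has a unique minimizer $K$. It satisfies*
$$K^{1/2}AK^{1/2}=N(I-G),\qquad(1-4\tau)NA^{-1}\preceq K\preceq(1+4\tau)NA^{-1}. \tag{5}$$
*Moreover, for every $Q\succ0$,*
$$U_N(A)\le\operatorname{tr}(Q^{-1}A)+N\log\det Q+N\mathcal P(Q^{-1})-\tfrac N2D(K^{-1},Q). \tag{6}$$

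*Proof.* The objective is coercive, and stationarity gives (5). By (5), the objective at $K'$ exceeds that at $K$ by $N[\operatorname{tr}h(\Delta)+R(\Delta)]\ge\frac N2\operatorname{tr}h(\Delta)$. For $K'=Q^{-1}$ we have $\operatorname{tr}h(\Delta)=D(K^{-1},Q)$. ∎

### 2.3 The effect of one more observation

We now show that (4) adapts to a new observation as if it had only $O(m(1+\mathcal P(K)/\eta^2))$ free parameters. This will hold for every $A$. We keep the notation of Section 2.2 and put $W_s=w(M_s)^{1/2}$.

**Proposition 3.** *For every symmetric matrix $E$,*
$$|\langle E,H_s\rangle|\le30\sqrt{\beta_s}\,\|W_sE\|_F+200\,\beta_s\|E\|/\eta .$$

*Proof.* Let $B(c',c)=g(c')-g(c)-g'(c)(c'-c)$. On any interval, $w$ is largest at an endpoint. Proposition 1(a) therefore gives
$$|c'-c|\le\sqrt{200B(c',c)}\,\big(\sqrt{w(c)}+\sqrt{w(c')}\big).$$
Since $w$ is $1/\eta$-Lipschitz, it follows that $|\sqrt{w(c')}-\sqrt{w(c)}|\le\sqrt{200B(c',c)}/\eta$.

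Let $(c_i,u_i)$ and $(c'_j,u'_j)$ be the eigenpairs of $M_s$ and $M_s+H_s$, and put $W'=w(M_s+H_s)^{1/2}$. Then
$$\beta_s=\sum_{i,j}\langle u_i,u_j'\rangle^2B(c'_j,c_i),\qquad\langle E,H_s\rangle=\sum_{i,j}(u_i^\top Eu'_j)(c'_j-c_i)\langle u_i,u'_j\rangle .$$
The first scalar inequality and Cauchy–Schwarz give
$$|\langle E,H_s\rangle|\le\sqrt{200\beta_s}\,(\|W_sE\|_F+\|W'E\|_F).$$
Expanding $W'-W_s$ in the same two bases, the second gives $\|W'-W_s\|_F\le\sqrt{200\beta_s}/\eta$. Now use $\|W'E\|_F\le\|W_sE\|_F+\|E\|\,\|W'-W_s\|_F$. ∎

The next result says that the splits together control almost all directions, however ill conditioned $K$ is. It takes the place of an incoherence assumption.

**Proposition 4.** *For every $K\succ0$ there is a seminorm $\nu\le C\|\cdot\|_F$ on symmetric matrices with the following properties.*

*(a) For all symmetric $Z$ and $\Delta$,*
$$|\langle Z,\Delta\rangle|\le C\nu(Z)\big(\|\Delta\|_F+\sqrt\beta\big)+400\,\beta\|Z\|/\eta .$$

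*(b) For $z\sim N(0,I)$, we have $\mathbb E\,\nu(zz^\top-I)^2\le Cm\,(1+\mathcal P(K)/\eta^2)$.*

*Proof.* Put $O_s=V_sJ_sV_s^\top$, $\ T_s=V_sV_s^\top-I$ and $E_s=2\operatorname{off}_s(V_s^\top ZV_s)$. The matrices $T_s$ and $M_s$ have the same eigenvalues, and $\|E_s\|\le2\|Z\|$. Define
$$\nu(Z)^2=\|\operatorname{avg}_sO_sZO_s\|_F^2+\operatorname{avg}_s\|W_sE_s\|_F^2+\operatorname{avg}_s\|T_sZ\|_F^2 .$$
All the matrices multiplying $Z$ have bounded operator norm, so $\nu\le C\|\cdot\|_F$.

(a) We have $V_sE_sV_s^\top=(I+T_s)Z(I+T_s)-O_sZO_s$. Hence, for each $s$,
$$\langle Z,\Delta\rangle=\langle E_s,H_s\rangle+\operatorname{tr}(M_sE_sb_s)+\langle O_sZO_s,\Delta\rangle-\langle T_sZ+ZT_s+T_sZT_s,\Delta\rangle .$$
Average this identity over $s$. Bound the first term by Proposition 3. For the second, use $\|M_sE_s\|_F\le\|W_sE_s\|_F$, which holds because $M_s^2\preceq W_s^2$. The remaining terms are bounded by Cauchy–Schwarz.

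(b) Let $Z=zz^\top-I$ and $k=\operatorname{avg}_s\operatorname{tr}W_s^2$. Then $\operatorname{avg}_s\|T_s\|_F^2\le\min(k,d)$, and Proposition 1(a) gives $k\le3+\mathcal P(K)/\eta^2$. We have $\mathbb EZ^2=(d+1)I$, and therefore $\mathbb EE_s^2\preceq16(d+1)I$. So the last two terms of $\nu(Z)^2$ have expectation at most $Cdk$.

For the first term, the identity $\mathbb EZ_{ij}Z_{kl}=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$ gives
$$\mathbb E\|\operatorname{avg}_sO_sZO_s\|_F^2=\operatorname{avg}_{s,s'}\Big[\operatorname{tr}\big((O_sO_{s'})^2\big)+(\operatorname{tr}O_sO_{s'})^2\Big]. \tag{7}$$
Let $\Pi_s^\pm=V_s\frac{I\pm J_s}2V_s^\top$. These are the orthogonal projectors onto the images under $K^{1/2}$ of the two coordinate subspaces of the split. We have
$$O_s=\Pi_s^+-\Pi_s^-,\qquad I+T_s=\Pi^+_s+\Pi_s^-.$$
Thus $\|O_s\|\le1$ and $\operatorname{tr}T_s=0$.

For two splits and any two signs, $\operatorname{tr}(\Pi_s^\pm\Pi_{s'}^\pm)$ is at least the dimension of the intersection of the two ranges. That dimension is the number of variables lying in both parts. The four counts sum to $d$, while the four traces sum to $d+\operatorname{tr}(T_sT_{s'})$. The four excesses are thus nonnegative with sum $\operatorname{tr}(T_sT_{s'})$, and so
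$$|\operatorname{tr}O_sO_{s'}-\operatorname{tr}J_sJ_{s'}|\le\operatorname{tr}(T_sT_{s'})\le\|T_s\|_F\|T_{s'}\|_F .$$
By (3), $\operatorname{avg}_{s,s'}(\operatorname{tr}J_sJ_{s'})^2=d$. Hence (7) is at most $3d+2\min(k,d)^2\le3d+2dk$. ∎

We use the following consequence of the Gaussian logarithmic Sobolev inequality [1, 4]. If $\varphi$ is 1-Lipschitz, $z\sim N(0,I)$ and $0\le\lambda<1/2$, then

$$\mathbb E\,e^{\lambda\varphi(z)^2}\le\exp\Big(\frac{\lambda\,\mathbb E\varphi(z)^2}{1-2\lambda}\Big). \tag{8}$$

**Proposition 5.** *There are absolute constants $C_1,C_2,C_3$ with the following property. Let $N\ge N_0\ge C_2m\log^2(2m)$ and $\eta^2=C_1m/N_0$. Then for every $A\succ0$, the function*
$$q(x)=(2\pi)^{-d/2}\exp\Big(-\tfrac12\big[U_{N+1}(A+xx^\top)-U_N(A)+C_3m/N_0\big]\Big) \tag{9}$$
*has integral at most one.*

*Proof.* The constants $C$ below do not depend on $C_1$ or $C_2$. We take $C_1$ large, and then $C_2$ so large that $\tau$ is as small as needed.

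Let $K$ be the minimizer in $U_N(A)$. Put $z=K^{1/2}x$ and $Z=zz^\top-I$. The gain from refitting is
$$\gamma(z)=U_N(A)+|z|^2-\log\det K+\mathcal P(K)-U_{N+1}(A+xx^\top).$$
After changing variables from $x$ to $z$, it suffices to prove that
$$e^{-\mathcal P(K)/2}\,\mathbb E\,e^{\gamma(z)/2}\le e^{Cm/N_0},\qquad z\sim N(0,I). \tag{10}$$
Let $\rho^2=\eta N/1000$. Then $\rho^2\ge\sqrt{C_1mN_0}/1000\ge2m$.

*The region $|z|\le\rho$.* Write the minimizer in $U_{N+1}(A+xx^\top)$ as $K^{1/2}(I+\Delta)K^{1/2}$. By (5), $I+\Delta$ lies between the two matrices $(1\pm4\tau)(N+1)[N(I-G)+zz^\top]^{-1}$. Hence $\|\Delta\|\le1/2$. Substituting (5) in the objective and using Proposition 2(b), we get
$$\begin{aligned}\gamma(z)&=-\langle Z+G,\Delta\rangle-(N+1)\big[\operatorname{tr}h(\Delta)+R(\Delta)\big]\\&\le|\langle Z,\Delta\rangle|+\sqrt m\,\|\Delta\|_F-N\big(\|\Delta\|_F^2/5+\beta\big).\end{aligned}$$
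Here $400\|Z\|/\eta\le N/2$. Apply Proposition 4(a), and maximize over $\|\Delta\|_F$ and $\beta$. This gives
$$\gamma(z)\le C\big(\nu(Z)^2+m\big)/N. \tag{11}$$

Let $\varphi(z)=\nu(\bar z\bar z^\top-I)$, where $\bar z$ is the projection of $z$ on the ball of radius $\rho$. This function is $C\rho$-Lipschitz. Chebyshev's inequality gives $\rho^4\,\mathbb P(|z|>\rho)\le8d$, so $\mathbb E\varphi^2\le\mathbb E\nu(Z)^2+Cm$. Since $\rho^2/N=\eta/1000$ is small, (8) applies after rescaling $\varphi$. With Proposition 4(b), we obtain
$$\mathbb E\big[e^{\gamma/2};\,|z|\le\rho\big]\le\exp\Big(\frac{Cm}N\Big(1+\frac{\mathcal P(K)}{\eta^2}\Big)\Big)\le\exp\Big(\frac{Cm}{N_0}+\frac{\mathcal P(K)}2\Big).$$

*The region $|z|>\rho$.* The function $u\mapsto U_{N+1}(A+uxx^\top)$ is concave. It has supergradient $x^\top K_ux$, where $K_u$ is the corresponding minimizer. Integrating the lower bound in (5) over $0\le u\le1$ gives
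$$|z|^2-\gamma(z)+\gamma(0)\ge(1-4\tau)(N+1)\log(1+x^\top A^{-1}x)\ge\frac N2\log\Big(1+\frac{|z|^2}{2N}\Big).$$
By (11), $\gamma(0)\le C$. Also,
$$(2\pi)^{-d/2}\int\Big(1+\frac{|z|^2}{2N}\Big)^{-N/8}dz=N^{d/2}\,\frac{\Gamma(N/8-d/2)}{\Gamma(N/8)}\le C^d .$$
Therefore
$$\mathbb E\big[e^{\gamma/2};\,|z|>\rho\big]\le C^d\Big(1+\frac{\rho^2}{2N}\Big)^{-N/8}\le C^de^{-\rho^2/32}\le\frac1{N_0}.$$
The last step holds for large $C_1$, because $\sqrt{mN_0}\ge(m+\log N_0)/2$. Adding the two regions proves (10). ∎

The Gaussian vector in this proof is only a variable of integration. This is why no assumption on the data will be needed.

### 2.4 The forecasting algorithm

Proposition 5 needs $N_0$ to exceed the block size. We therefore begin with small blocks and merge them as data arrive.

Let $\bar p\ge2$ be the smallest power of two with $\bar p\ge p$. The *$m$-blocks* are the consecutive groups of $m$ variables, the last of which may be shorter. Put
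$$\Lambda=\lceil C_2\log^2(2\bar p)\rceil,\qquad T=1+\lceil\log_2(\bar p\kappa)\rceil.$$
An epoch with parameters $(m,N_0)$ lasts $15N_0$ rounds and uses $\eta^2=C_1m/N_0$. In the *warm-up*, for each $m=2,4,\dots,\bar p$ in turn, we run $T$ epochs with $N_0=m\Lambda$. Afterwards $m=\bar p$, and $N_0$ doubles in each epoch.

**Algorithm 1.** Set $\Sigma_1=\epsilon I$. In epoch $j$, proceed as follows.

1. For each $m$-block, set $N=N_0$, and let $A$ be $N_0$ times the corresponding block of $\Sigma_j$.
2. In each round, announce the product of the functions (9) over the blocks. After observing a block's coordinates $x$, replace its pair $(A,N)$ by $(A+xx^\top,N+1)$.
3. At the end, let $\Sigma_{j+1}$ be block diagonal, with blocks equal to the inverses of the minimizers in (4).

By Proposition 5, this is a valid forecaster.

### 2.5 Guarantees for Algorithm 1

**Theorem 1.** *For all $n,r\ge1$ and all $x_1,\dots,x_n\in\mathbb R^p$, Algorithm 1 satisfies the regret bound (2).*

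*Proof.* Fix $Q=\Psi+LL^\top\in\mathcal F_r$. We compare epoch $j$ with a block diagonal matrix $Q_j$ that decreases gradually to $Q$.

*Step 1: the comparison matrices.* Let $\Theta_m$ be the block diagonal part of $LL^\top$ for the $m$-blocks, and put $Q^{[m]}=\Psi+(\bar p/m)\Theta_m$. On an $m$-block, $2\Theta_{m/2}-\Theta_m$ is obtained from $\Theta_m$ by changing the sign of the loadings in one half. It is thus positive semidefinite of rank at most $r$. Consequently,
$$Q=Q^{[\bar p]}\preceq\dots\preceq Q^{[2]}\preceq Q^{[1]}\preceq\bar p\kappa\epsilon I .$$

If $j$ is the $i$th warm-up epoch with block size $m$, set
$$Q_j=\begin{cases}Q^{[m]}+2^{-i}\big(Q^{[m/2]}-Q^{[m]}\big),&i<T,\\ Q^{[m]},&i=T.\end{cases}$$
After the warm-up, set $Q_j=Q$. Each block of $Q_j$ is a positive diagonal matrix plus a positive semidefinite matrix of rank at most $2r$. By the choice of $T$, we have $Q_j/2\preceq Q_{j+1}\preceq Q_j$. Let $k_j=\operatorname{rank}(Q_j-Q_{j+1})$. Then $k_j\le r\bar p/m$ if epoch $j+1$ is a warm-up epoch with block size $m$, and $k_j=0$ otherwise.

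During the warm-up, $Q\preceq Q_j\preceq Q^{[m/2]}$. So for every $x$,
$$\ell(Q_j;x)-\ell(Q;x)\le\log\det Q^{[m/2]}-\log\det\Psi\le(2\bar p/m)\,r\log(\bar p\kappa).$$
Replacing $Q$ by $Q_j$ therefore costs at most $Cpr\Lambda\log(\bar p\kappa)$ in each warm-up epoch.

*Step 2: one epoch.* Write $N_j$ for the value of $N_0$ in epoch $j$. Within each block, the losses of (9) telescope. Since $\mathcal P\ge0$, the initial value obeys
$$U_{N_0}(N_0\Sigma)\ge N_0(d+\log\det\Sigma).$$
Bound the final value by (6) with $N=16N_0$. By Proposition 1(b), the penalty term there is at most $Crm\Lambda$. Summing over at most $\bar p/m$ blocks gives
$$\sum_{t\in\text{epoch }j}\big[\ell(q_t;x_t)-\ell(Q_j;x_t)\big]\le N_jD(\Sigma_j,Q_j)-8N_jD(\Sigma_{j+1},Q_j)+Cpr\Lambda. \tag{12}$$
For an unfinished epoch, the same bound holds without the negative term.

*Step 3: summing over epochs.* The matrix $Q_{j+1}^{-1}-Q_j^{-1}$ has rank $k_j$ and lies between $0$ and $Q_j^{-1}$. Hence $D(\Sigma,Q_{j+1})-D(\Sigma,Q_j)$ is at most the sum of the $k_j$ largest eigenvalues of $Q_j^{-1}\Sigma$. Since $\mu\le2h(\mu-1)+2$ for all $\mu>0$,
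$$D(\Sigma,Q_{j+1})\le3D(\Sigma,Q_j)+2k_j .$$
As $N_{j+1}\le2N_j$, this gives
$$N_{j+1}D(\Sigma_{j+1},Q_{j+1})\le6N_jD(\Sigma_{j+1},Q_j)+2r\bar p\Lambda. \tag{13}$$
So the negative term in (12) absorbs the first term of the next epoch. The only such term left is $N_1D(\epsilon I,Q_1)\le2\Lambda p\log(\bar p\kappa)$.

There are $T\log_2\bar p$ warm-up epochs and at most $\log_2(2n)$ later ones. Adding their costs proves (2). ∎

### 2.6 Computational cost

Evaluating $q_t(x)$ takes two instances of (4) for each block. Substitute $Y=A^{1/2}KA^{1/2}/N$. By (5), the solution lies in the set $\{\|Y-I\|\le1/2\}$. On this set, Proposition 2 shows that the objective divided by $N$ is $O(\sqrt d)$-Lipschitz and strongly convex with an absolute constant, whatever the data.

Its value and gradient take $O(m)$ eigendecompositions of order $d$. The ellipsoid method therefore finds the optimal value and $Y$ to accuracy $\delta$ in $\operatorname{poly}(m,\log(N/\delta))$ arithmetic operations and eigendecompositions. The cost does not depend on $r$.

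Accuracy $\delta=1/N_0$ is enough. Errors in $U$ are covered by increasing $C_3$. A relative error $\delta$ in a block of $\Sigma_{j+1}$ changes its divergence $D$ to at most $(1+2\delta)D+4\delta d$. The margin between 8 in (12) and 6 in (13) absorbs the first change, and the second adds $O(p)$ per epoch.

### 2.7 Lower bounds

**Proposition 6.** *Let $\kappa\ge2p$ and $1\le r<p$.*

*(a) Every forecaster has worst case regret at least $r(p-r)\log(n/22r)$.*

*(b) Let $p\ge2r+2$. Every forecaster that announces Gaussian densities with covariances in $\mathcal F_r$ has worst case regret at least $c\sqrt n$, where $c=c(p,r,\kappa)>0$.*

*Proof.* By scaling we may take $\epsilon=1$.

(a) Let $\Psi=I$ and $L=\binom{I_r}{B}$, where the entries of $B$ are independent and uniform on $[-r^{-1/2},r^{-1/2}]$. All variances are at most 2, so $Q\in\mathcal F_r$. Draw the data from $N(0,Q)$. The expected regret is at least twice the mutual information between $B$ and the data.

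Each entry of $B$ has differential entropy $\frac12\log(4/r)$. It is estimated by an entry of $S$ with mean squared error at most $5/n$, so its conditional entropy is at most $\frac12\log(10\pi e/n)$. The bound follows by subadditivity of conditional entropy.

(b) Let $\Sigma$ be block diagonal, with $r+1$ blocks $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ followed by an identity block. Suppose that $D(\Sigma,\cdot)$ had a unique minimizer on the compact set $\mathcal F_r$. It would be invariant under permuting the pairs, and under changing the sign of any pair or any remaining variable.

Its submatrix between the first and second members of the pairs would then be $uI_{r+1}$. This submatrix has rank at most $r$, so $u=0$ and the minimizer would be diagonal. But fitting one pair exactly beats every diagonal matrix. Hence there are distinct minimizers $Q_1$ and $Q_2$.

Draw the data from $N(0,\Sigma)$. The forecaster's expected total loss is at least the common expected total loss of $Q_1$ and $Q_2$. Its expected regret is therefore at least
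$$\tfrac12\,\mathbb E\Big|\sum_t\big(\ell(Q_1;x_t)-\ell(Q_2;x_t)\big)\Big|.$$
The summands are i.i.d., centered and nondegenerate, with finite fourth moments. So this is at least $c\sqrt n$. ∎

## 3 Statistical consequences

Theorem 1 gives a risk bound that needs neither a correct model nor light tails.

**Corollary 2.** *Let $x,x_1,\dots,x_n$ be i.i.d. with finite second moments, and put $\bar q=\frac1n\sum_tq_t$. Then for every $r\ge1$,*
$$\mathbb E\,\ell(\bar q;x)\le\min_{Q\in\mathcal F_r}\mathbb E\,\ell(Q;x)+B_{n,r}/n .$$

*Proof.* The loss of (9) is at least $-\log\det K'$, where $K'$ is the refitted minimizer. By (5) and induction over epochs, $K'$ has a deterministic upper bound, so the expectations exist. Convexity of $-\log$, and independence of $q_t$ and $x_t$, give $\mathbb E\ell(\bar q;x)\le\frac1n\sum_t\mathbb E\ell(q_t;x_t)$. Now apply Theorem 1. ∎

It also gives a bound against which the output of a local method, such as that of [13], can be checked.

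**Corollary 3.** *Let $\mathcal L^*=\min_{\mathcal F_r}\mathcal L$ and $\underline{\mathcal L}=\frac1n\big(\sum_t\ell(q_t;x_t)-B_{n,r}\big)$. Then $\underline{\mathcal L}\le\mathcal L^*$ for every data set. If the data are i.i.d. $N(0,\Sigma)$ with $\Sigma\in\mathcal F_r$, then with probability at least $1-\alpha$,*
$$\mathcal L^*-\underline{\mathcal L}\le\big(B_{n,r}+2\log(1/\alpha)\big)/n .$$

*Proof.* The first claim is Theorem 1. For the second, the ratio of $\prod_tq_t(x_t)$ to the true density has expectation at most one. Apply Markov's inequality and use $\mathcal L^*\le\mathcal L(\Sigma)$. ∎

With light tails and $n\gtrsim p$, the same splits give a covariance estimate with no logarithmic loss. Take $m=\bar p$ and $B_s=\operatorname{blk}_s(S^{-1})$. Let $\hat\Sigma^{-1}$ solve the convex problem

$$\min_{K\succ0}\ \operatorname{tr}(KS)-\log\det K+\lambda\operatorname{avg}_s\big\|B_s^{-1/2}\operatorname{off}_s(K)B_s^{-1/2}\big\|_* . \tag{14}$$

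**Theorem 2.** *Let the $x_t$ be i.i.d. and centered, with an arbitrary covariance $\Sigma\succ0$. Suppose that $\Sigma^{-1/2}x_t$ has sub-Gaussian norm at most $\sigma$. There are constants $c_1,c_2,c_3$, depending only on $\sigma$, such that if $\lambda=c_1\sqrt{p/n}$ and $n\ge c_2p$, then with probability at least $0.9$,*
$$D(\Sigma,\hat\Sigma)\le\min_{r\ge1}\Big\{\inf_{Q}D(\Sigma,Q)+c_3\,\frac{pr}n\Big\}.$$
*The infimum is over all $Q=\Psi+LL^\top$ with $\Psi\succ0$ diagonal and $L\in\mathbb R^{p\times r}$.*

Neither $\epsilon$ nor $\kappa$ appears in this bound. The proof is in the Appendix.

## 4 Beyond a diagonal $\Psi$

Section 4 of [13] also considers block diagonal noise. Theorem 1 extends to that model.

**Proposition 7.** *Suppose that $\Psi$ in the definition of $\mathcal F_r$ may be block diagonal, for a known partition into blocks of size at most $b\le p$. Then a polynomial time forecaster satisfies (2) with $pr$ replaced by $p(r+b)$.*

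*Proof.* Merge the noise blocks into groups of size at most $2b$, all but one of size at least $b$. Let $\bar p/(2b)\ge2$ be the smallest power of two that is at least the number of groups, so that $\bar p\le Cp$. Use the block sizes $m=4b,8b,\dots,\bar p$, where an $m$-block now consists of $m/(2b)$ consecutive groups.

Within an $m$-block, assign the labels $a_i$ to groups instead of variables. No split then cuts a noise block, so Proposition 1(b) still holds. Identity (3) was used only to bound (7), where now $\operatorname{avg}_{s,s'}(\operatorname{tr}J_sJ_{s'})^2\le2bd$. Hence Proposition 5 holds with $C_3b$ in place of $C_3$.

In the proof of Theorem 1, this adds $Cpb$ per epoch, and the initial term becomes at most $Cb\Lambda p\log(\bar p\kappa)$. The other steps are unchanged. ∎

## Appendix: Proof of Theorem 2

Fix a deterministic pair $(r,Q)$ that comes within $p/n$ of the minimum. Put $\Xi=S^{-1/2}\Sigma S^{-1/2}-I$. For $n\ge p$, Theorem 4.6.1 of [20] gives $\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|\le C\sigma^2\sqrt{p/n}$ with probability at least $0.95$. We choose $c_1$ so that $\|\Xi\|\le\lambda/18$ on this event. We choose $c_2$ so that $\lambda$ is below a small absolute constant.

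*Step 1: improving the comparison matrix.* Let $\Gamma_0=\Psi^{1/2}(\Psi^{-1/2}Q\Psi^{-1/2})^{1/2}$, so that $Q=\Gamma_0\Gamma_0^\top$. Let $(\mu_i,u_i)$, $i\le k$, be the eigenpairs of $\Gamma_0^{-1}\Sigma\Gamma_0^{-\top}$ with $\mu_i\notin[\frac12,2]$. Put
$$\Gamma=\Gamma_0\Big(I+\sum_{i\le k}(\sqrt{\mu_i}-1)u_iu_i^\top\Big),\qquad Q'=\Gamma\Gamma^\top .$$
Both $\Gamma-\Psi^{1/2}$ and $Q'-\Psi$ have rank at most $k'=r+k$. Moreover,
$$\Sigma/2\preceq Q'\preceq2\Sigma,\qquad D(\Sigma,Q')\le D(\Sigma,Q)-k/6. \tag{15}$$

*Step 2: decomposing the noise.* Let $F=S^{-1/2}\Gamma$ and $Z=\Gamma^{-1}(\Sigma-S)\Gamma^{-\top}$. Then $I/3\preceq FF^\top\preceq3I$, $\ \Xi=FZF^\top$ and $\|Z\|\le\lambda/6$. By (3),
$$\Xi=F\operatorname{diag}(Z)F^\top+2\operatorname{avg}_sF\operatorname{off}_s(Z)F^\top .$$

Form $V_s$ and $\Pi_s^\pm$ at $K=S^{-1}$. Let $\mathcal T_s(Y)=\operatorname{off}_s(V_s^\top YV_s)$, whose adjoint is $\mathcal T_s^*(E)=V_s\operatorname{off}_s(E)V_s^\top$. Put $X_s=\operatorname{blk}_s(V_s^\top F)$.

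The matrix $V_sX_s$ is obtained by applying $\Pi_s^+$ and $\Pi_s^-$ to the two column blocks of $F$. These projectors fix the corresponding columns of $S^{-1/2}\Psi^{1/2}$. So $F-V_sX_s$ has rank at most $2k'$. Replacing $F$ by $V_sX_s$ in the $s$th term changes that term by a matrix of rank at most $4k'$ and norm at most $C\lambda$. Therefore
$$\Xi=\operatorname{avg}_s\mathcal T_s^*(E_s)+\Omega,\qquad\|\Omega\|_F\le3\|\operatorname{diag}Z\|_F+C\lambda\sqrt{k'}, \tag{16}$$
where $E_s=2X_s\operatorname{off}_s(Z)X_s^\top$ satisfies $\|E_s\|\le\lambda$.

*Step 3: optimality.* We follow the subgradient argument of Koltchinskii, Lounici and Tsybakov [14]. In the variable $Y=S^{1/2}KS^{1/2}$, the penalty in (14) is $\lambda\operatorname{avg}_s\|\mathcal T_sY\|_*$. The solution satisfies
$$\hat Y^{-1}=I+\lambda\operatorname{avg}_s\mathcal T_s^*(G_s),$$
where $G_s$ is a subgradient of the nuclear norm at $\mathcal T_s\hat Y$. Thus $\hat Y\preceq3I$. The point corresponding to $Q'$ is $Y'=(FF^\top)^{-1}\preceq3I$. Put $\Delta=\hat Y-Y'$.

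Up to a constant, $D(\Sigma,K^{-1})$ equals $\operatorname{tr}(Y(I+\Xi))-\log\det Y$. This function is $\frac19$-strongly convex on $\{0\prec Y\preceq3I\}$. So (16) gives
$$D(\Sigma,\hat\Sigma)-D(\Sigma,Q')\le\langle\Omega,\Delta\rangle+\operatorname{avg}_s\langle E_s-\lambda G_s,\mathcal T_s\Delta\rangle-\|\Delta\|_F^2/18 .$$
Each term in the average is at most
$$\lambda\big(\|\mathcal T_s\Delta\|_*+\|\mathcal T_sY'\|_*-\|\mathcal T_s\hat Y\|_*\big).$$

The matrix $\mathcal T_sY'$ has rank at most $2k'$. Write $\mathcal T_s\Delta=\Delta_1+\Delta_2$, where $\Delta_2$ is the compression of $\mathcal T_s\Delta$ to the kernel of $\mathcal T_sY'$. Then $\Delta_1$ has rank at most $4k'$, and
$$\|\mathcal T_s\hat Y\|_*\ge\|\mathcal T_sY'\|_*+\|\Delta_2\|_*-\|\Delta_1\|_*.$$
Each term is therefore at most $2\lambda\|\Delta_1\|_*\le C\lambda\sqrt{k'}\|\Delta\|_F$. Maximizing over $\|\Delta\|_F$ and using (15), we find
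$$D(\Sigma,\hat\Sigma)\le D(\Sigma,Q)-k/6+C\lambda^2(r+k)+C\|\operatorname{diag}Z\|_F^2 .$$
For small $\lambda$, the terms in $k$ have a nonpositive sum.

Finally, $\Gamma$ is deterministic, and each coordinate of $\Gamma^{-1}x_t$ has variance at most 2. Hence $\mathbb E\|\operatorname{diag}Z\|_F^2\le C\sigma^4p/n$, and Markov's inequality completes the proof. ∎
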